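# Multiple predicting cross-validation with balanced folds: a sharp threshold for variable selection in linear models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiple predicting cross-validation (MPCV) fits a model on each of $K$ folds separately, so that every observation receives $K-1$ predictions. Jung (2018) asserted its selection consistency for a fixed number $p$ of variables. We study least-squares MPCV in linear models whose folds have asymptotically equal Gram matrices on the models compared. Our criterion adds $\gamma\in[0,1]$ times the variance of the predictions to the squared error of their mean. For fixed $p$, with a redundant variable and under leverage and signal conditions, selection is consistent if and only if $\gamma>0$ and $K\to\infty$. The published criterion, $\gamma=0$, is therefore inconsistent. We then let $p$ diverge, possibly much faster than the sample size, and search all subsets up to a given size. For fixed $\gamma>0$, and errors that are normal or satisfy a Lindeberg condition, the critical number of folds is $2\log p/\log(1+\gamma)$. Above it, selection is consistent under an explicit signal condition. Below it, the probability of correct selection tends to zero if $p^{1-o(1)}$ redundant variables have vanishing partial correlations. For nearly orthogonal designs, the signal condition approaches the Gaussian exact-recovery boundary as $\gamma\downarrow0$.

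**KEYWORDS** Cross-validation; high-dimensional regression; model selection; phase transition; self-normalisation

## 1. Introduction

Whether cross-validation (CV) identifies the true linear model depends on how the data are split. Zhang (1993) found that ordinary $K$-fold CV over-fits with positive limiting probability. Shao (1993, 1997) obtained consistency by making the construction sample size $n_c$ negligible relative to the sample size $n$. Yang (2007) and Zhang and Yang (2015) studied the splitting ratio for comparing general procedures, and Lei (2020) obtained consistency by testing the validation losses.

Jung (2018) brought Shao's idea into the $K$-fold scheme. His multiple predicting cross-validation (MPCV) fits on single folds and averages the $K-1$ predictions of each response. His Theorem 2.2 states that MPCV is selection consistent for fixed $p$ and $K=O(\log n)$.

Two different criteria appear in that paper. The algorithm squares the error of the averaged prediction, whereas the proof treats the squared errors of the individual predictions. They differ by the variance of the predictions, and this variance turns out to be what produces consistency. We give it a weight $\gamma$, so that $\gamma=0$ is the criterion of the algorithm and $\gamma=1$ is that of the proof. For fixed $p$ and balanced folds, we replace Jung's theorem by a necessary and sufficient condition.

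Our main results concern diverging $p$. The closest earlier work known to us is Feng and Yu (2019), who prove a restricted consistency of leave-many-out CV along a path of generalised linear models. They require the number of candidates to be $o(\exp\{n/(n_cd)\})$, where $d$ is comparable to the size of the largest correct candidate. They also require many more than $(n/n_c)^2$ splits, and coefficients of larger order than $\sqrt{\log p/n}$. For all subsets of size at most $q$, the first requirement makes $n/n_c$ at least of order $q^2\log(p/q)$. Consistency over all small subsets is known for information criteria (Chen and Chen 2008; Kim, Kwon, and Choi 2012), which use an explicit penalty on model size.

For the linear model with balanced folds, and normal errors or a Lindeberg condition, we find the exact requirement on $K$. When $\gamma=1$ and an explicit signal condition holds, it suffices that

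$$K=n/n_c\ge(2+\eta)\log_2p$$

for some $\eta>0$. Only $K$ splits are used, and the bound does not involve $q$. If enough redundant variables are weakly correlated, the constant 2 cannot be lowered. We are not aware of an earlier exact constant for this problem.

Section 2.1 defines the criteria. Sections 2.2 and 2.3 treat fixed and diverging dimension. Section 3 compares the theory with published simulation figures, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Multiple predicting cross-validation

### 2.1. The criteria in the linear model

Let

$$Y=X\beta+\epsilon,\tag{1}$$

where $X$ is a deterministic $n\times p$ matrix. The errors are iid with mean zero and variance $\sigma^2\in(0,\infty)$, and their law does not depend on $n$. Write $D^*=\{j:\beta_j\ne0\}$ and $s=|D^*|$. The candidates are all $D\subset\{1,\dots,p\}$ with $|D|\le q$, where $\max(s,1)\le q\le p$. Unless stated otherwise, $p,q,s,\beta$ and $K$ may depend on $n$.

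The observations are partitioned into folds $I_1,\dots,I_K$, $K\ge2$. The partition is treated as fixed, and subscript $k$ denotes restriction to the rows in $I_k$. Let $\hat y_{i,k}$ be the prediction of $y_i$ from the least-squares fit of model $D$ on fold $k$. Let $\bar y_i$ be the mean of these predictions over the $K-1$ folds not containing $i$. For a fixed $\gamma\in[0,1]$, define

$$M_\gamma(D)=\sum_{i=1}^n\Big\{(y_i-\bar y_i)^2+\frac{\gamma}{K-1}\sum_{k:\,i\notin I_k}(\hat y_{i,k}-\bar y_i)^2\Big\}.\tag{2}$$

**Algorithm 2.1:**

1. *Fit every candidate on each fold separately.*
2. *For every observation, compute the mean and variance of its $K-1$ out-of-fold predictions.*
3. *Return a minimiser $\hat D_\gamma$ of (2).*

The criterion $M_0/n$ is Equation (4) of Jung (2018). At the other end,

$$M_1(D)=\frac1{K-1}\sum_{k=1}^K\sum_{i\notin I_k}(y_i-\hat y_{i,k})^2$$

is reversed $K$-fold CV, and $M_\gamma=(1-\gamma)M_0+\gamma M_1$. The identity linking $M_0$ and $M_1$ is the ambiguity decomposition of Krogh and Vedelsby (1995). Variation between CV fits was used for tuning, in a different way, by Lim and Yu (2016).

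### 2.2. Theoretical properties in fixed dimension

Let $H_D$ be the projection onto the columns of $X_D$. Let $Q_D$ be the block-diagonal projection whose $k$th block $Q_{k,D}$ projects onto the columns of $X_{k,D}$. Put

$$\mu_D=(I-H_D)X\beta,\qquad \Delta_D=\|\mu_D\|^2 .$$

We use the following conditions.

**(L1)** $X_B$ has full column rank whenever $|B|\le2q$. There is $\delta=\delta_n\to0$ such that
$$\big|K\|X_kv\|^2-\|Xv\|^2\big|\le\delta\|Xv\|^2$$
for every $k$ and every $v$ with at most $2q$ non-zero entries.

**(L2)** $\max_{i,D}(H_D)_{ii}\to0$.

**(L3)** $\min_{D\not\supset D^*}\Delta_D/K\to\infty$.

Condition (L1) is what we mean by balanced folds. For fixed $p$, Jung's conditions (C1) and (C4) imply (L1), his (C2) is (L2), and his (C3) implies (L3) whenever $K=o(n)$. We need his (C4) only for the folds actually used, as in Shao (1993). Imposed on all subsets of size $n/K$, as printed, it forces the rank-one matrices $x_ix_i'$ to concentrate around $X'X/n$, which conflicts with his (C1) when $p\ge2$.

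Define

$$\lambda=(1-\gamma)\frac{2K-1}{K-1}+\gamma(K+1),\qquad \tau=\frac{\lambda}{K-1},\qquad N_D=Q_D-H_D .$$

The matrix $N_D$ is a projection, $\tau\le3$, and $\tau\to\gamma$ as $K\to\infty$.

**Lemma 2.1:** *Suppose (L1) holds with $\delta\le1/2$. Then*

$$M_\gamma(D)=Y'(I-H_D+T_D)Y,\qquad \|T_D-\tau N_D\|\le8\delta,\tag{3}$$

*where $T_D=N_DT_DN_D$ is non-random and positive semidefinite. For $A\subset D$, the rank of $T_D-T_A$ is at most $2(K+1)|D\setminus A|$. If $\gamma=0$, the rank of $T_D-\tau N_D$ is at most $|D|$.*

For a correct model, $E(Y'N_DY)=(K-1)|D|\sigma^2$. Each variable is thus charged about $\lambda\sigma^2$. When $\gamma=0$, this charge remains bounded for every choice of $K$.

**Theorem 2.2:** *Let $p$ and $D^*$ be fixed, with $s<p=q$, and suppose (L1)–(L3) hold. Then $P(\hat D_\gamma=D^*)\to1$ if and only if $\gamma>0$ and $K\to\infty$. For every sequence $K$,*

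$$\limsup_{n\to\infty}P(\hat D_0=D^*)\le P(\chi_1^2\le3)<0.92 .$$

The conclusion of Jung's Theorem 2.2 therefore fails for the averaged criterion. For $\gamma>0$, it holds under his other conditions once $K=O(\log n)$ is replaced by $K\to\infty$ and $K=o(n)$.

### 2.3. Theoretical properties in high dimension

We keep (L1) and replace the other two conditions. Put $w_i=qK\max_{|B|\le2q}(H_B)_{ii}$. For $D\not\supset D^*$, put

$$\rho_D=\frac{\|(I-H_{D^*})\mu_D\|}{\|\mu_D\|}\in[0,1],\qquad f_D=1+\frac{2\rho_D^2\log p}{K\log(1+\gamma)-2\log p}.$$

In the following, $\eta>0$ is fixed.

**(H1)** Either the errors are normal, or for every $\theta>0$,
$$\max_k\sum_{i\in I_k}E\big[w_i\epsilon_i^2\,1\{w_i\epsilon_i^2>\theta\}\big]\to0 .$$

**(H2)** $K\to\infty$ and $K\log(1+\gamma)\ge2(1+\eta)\log p$.

**(H3)** Every candidate $D\not\supset D^*$ satisfies
$$\frac{\Delta_D}{|D^*\setminus D|}\ge(1+\eta)\,\sigma^2f_D\Big\{\sqrt{\gamma K}+(1+\sqrt\gamma)\sqrt{2\log s}\Big\}^2 .$$

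To illustrate these conditions, take folds of equal size. Suppose the rows of $X$ are iid, independent of $\epsilon$, and uniformly sub-Gaussian after standardisation by a non-singular covariance matrix. Theorem 4.6.1 of Vershynin (2018) and a union bound give (L1), with probability tending to one, if $q\log p+\log K=o(n/K)$. For $K\asymp\log p$ this reads $q(\log p)^2=o(n)$, so $p$ may be exponential in a power of $n$.

If the entries of $X$ are bounded and the eigenvalues of $X_B'X_B/n$, $|B|\le 2q$, are bounded away from zero, then $w_i=O(q^2K/n)$. Condition (H1) then holds if $n/K\to\infty$, $E|\epsilon_1|^m<\infty$ for some $m\ge2$, and $q=O\{(n/K)^{1/2-1/m}\}$. For bounded $q$, finite variance is enough.

The left side of (H3) is an identifiability margin of the kind used by Guo, Zhu, and Fan (2020). Under (H2), $1\le f_D\le1+1/\eta$. For $K\asymp\log p$, the required margin is thus of order $\sigma^2\log p$.

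**Theorem 2.3:** *Let $\gamma\in(0,1]$ be fixed, and suppose (L1) and (H1)–(H3) hold. Then*

$$P\{M_\gamma(D)>M_\gamma(D^*)\text{ for all }D\ne D^*\text{ with }|D|\le q\}\to1 .$$

*In particular, $P(\hat D_\gamma=D^*)\to1$.*

The conclusion is simultaneous in $D$. It therefore covers any data-dependent subfamily of the candidates that contains $D^*$ with probability tending to one. Supports taken from a LASSO path and refitted by least squares are an example, whenever the path has this property.

For the converse, let $e_j$ be the unit vector in the direction of $(I-H_{D^*})X_{\{j\}}$, $j\notin D^*$. Then $e_j'e_l$ is the partial correlation of two redundant variables.

**Theorem 2.4:** *Let $\gamma\in(0,1]$ and $\eta\in(0,1)$ be fixed. Suppose (L1) and (H1) hold and $K\to\infty$. Then $P(\hat D_\gamma=D^*)\to0$ in each of the following cases.*

*(a) We have $s<q$, and there is a set $J$ of redundant variables with*
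$$\max_{j\ne l\in J}|e_j'e_l|\to0,\qquad K\log(1+\gamma)\le(2-\eta)\log|J| .$$

*(b) Some $j\in D^*$ has $\Delta_{D^*\setminus\{j\}}\le(1-\eta)\sigma^2\gamma K$.*

The two theorems meet under the sparse Riesz condition of Zhang and Huang (2008). Write $\beta_{\min}=\min_{j\in D^*}|\beta_j|$.

**Corollary 2.5:** *Let $\gamma\in(0,1]$ be fixed, and suppose (L1) and (H1) hold with $q\to\infty$, $s<q$ and $s\le p/2$. Suppose the eigenvalues of $X_B'X_B/n$, $|B|\le2q$, lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. If $n\beta_{\min}^2/\log p\to\infty$ and $K/\log p\to c\in(0,\infty)$, then*

$$P(\hat D_\gamma=D^*)\to\begin{cases}1,&c>2/\log(1+\gamma),\\0,&c<2/\log(1+\gamma).\end{cases}$$

For $\gamma=1$, the threshold is $2\log_2p\approx2.885\log p$. Equating the mean charge $K+1$ with the usual penalty $2\log p$ would give too few folds, because the charge is random. A redundant variable enters roughly when the squared $t$-statistic of its $K$ fold estimates exceeds $\lambda$. This has probability $(1+\gamma)^{-K/2+o(K)}$, a self-normalised large deviation in the sense of Q.-M. Shao (1997). The proof of Theorem 2.3 obtains this exponent for each added variable, uniformly over models of growing size.

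The constant in (H3) is also informative. Suppose $\|X_B'X_B/n-I\|\to0$ uniformly over $|B|\le2q$. Then $\rho_D\to0$ and $\Delta_D\sim n\sum_{j\in D^*\setminus D}\beta_j^2$, uniformly in $D$. Under (L1), (H1) and (H2), this has two consequences.

First, if $\log s=o(K)$, Theorems 2.3 and 2.4(b) show that $n\beta_{\min}^2=\sigma^2\gamma K$ is the sharp signal threshold of the procedure.

Second, let $s$ be unrestricted and take the smallest $K$ allowed by (H2). Then (H3) follows, for large $n$, from

$$\sqrt n\,\beta_{\min}\ge(1+\eta')\,\sigma\big(\sqrt{2\log p}+\sqrt{2\log s}\big),\tag{4}$$

where $\eta'>0$ can be made arbitrarily small by choosing $\gamma$ and $\eta$ small. With $\eta'=0$, (4) is the first-order boundary for exact recovery by any method in the sparse Gaussian sequence model (Butucea et al. 2018). This choice of $K$ uses neither $\sigma$ nor $s$.

## 3. Numerical comparison

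Suppose the errors are normal, the columns are orthogonal and $\delta=0$. By Lemma 2.1, the criterion is then additive over variables. The probability that no redundant variable is selected is exactly

$$P(t_{K-1}^2<\lambda)^{p-s},\tag{5}$$

where $t_{K-1}$ has Student's distribution. Table 1 compares (5) with Table 2 of Jung (2018), for $n=200$, $p=8$ and correlation parameter $0.2$.

**Table 1.** Correct selections out of 300. The last column uses $K=5$ and the others use $K=10$.

| $p-s$ | 7 | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|---|
| Formula (5), $\gamma=0$ | 75 | 91 | 111 | 136 | 165 | 202 | 238 |
| Formula (5), $\gamma=1$ | 282 | 284 | 287 | 289 | 292 | 295 | 279 |
| Reported for MPCV | 285 | 281 | 283 | 288 | 287 | 294 | 281 |

The simulated designs were neither orthogonal nor exactly balanced, so the comparison is only indicative. The reported figures are close to those predicted for $\gamma=1$.

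## 4. Discussion

With balanced folds, averaging the predictions removes the variation that penalises redundant variables. Restoring a fixed fraction $\gamma$ of it gives consistency, under the conditions of Theorem 2.3, once $K$ exceeds $2\log p/\log(1+\gamma)$ by a fixed factor. A smaller $\gamma$ needs more folds but detects weaker signals in nearly orthogonal designs.

Our results concern least-squares fits. They do not address the averaging of shrunken LASSO fits in Theorem 2.3 of Jung (2018), or the cost of searching all subsets. Condition (L1) excludes folds whose size is comparable to the model size. The behaviour inside the critical window for $K$ is left open.

## Appendix

We take $\sigma=1$ and $n$ so large that $\delta\le1/2$. Subscript $*$ stands for $D^*$, and $\mathcal R(\cdot)$ denotes the range. Subscript $k$ marks a block and subscript $i$ a coordinate. For $A\subset D$, the matrices $H_{D|A}=H_D-H_A$ and $Q_{D|A}=Q_D-Q_A$ are projections of ranks $|D\setminus A|$ and $K|D\setminus A|$.

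Let $|B|\le2q$. Condition (L1) bounds the norm of a symmetric bilinear form, so

$$|Ky_k'z_k-y'z|\le\delta\|y\|\|z\|,\qquad y,z\in\mathcal R(H_B).\tag{A1}$$

In particular, $\|z\|^2/2\le K\|z_k\|^2\le2\|z\|^2$. Suppose $D\subset B$, $y\in\mathcal R(H_B)$ and $H_Dy=0$. Maximising $y_k'z_k/\|z_k\|$ over $z\in\mathcal R(H_D)$ gives

$$\|Q_{k,D}y_k\|\le2\delta\|y\|/\sqrt K,\qquad\|Q_Dy\|\le2\delta\|y\|.\tag{A2}$$

Maximising $z_i^2/\|z_k\|^2$ over $z\in\mathcal R(H_B)$, for $i\in I_k$, gives

$$(Q_B)_{ii}\le2K(H_B)_{ii}\le2w_i/q.\tag{A3}$$

For $j\notin D^*$, put $D_j=D^*\cup\{j\}$. Let $h_{kj}$ be a unit vector spanning the range of $Q_{k,D_j}-Q_{k,*}$, and let $z_{kj}=h_{kj}'\epsilon_k$. The block $(e_j)_k$ is the sum of $Q_{k,*}(e_j)_k$ and a multiple of $h_{kj}$. By (A1) and (A2), that multiple is $\{1+O(\delta)\}/\sqrt K$ after a choice of sign. Hence $\|h_{kj}-\sqrt K(e_j)_k\|=O(\delta)$, and

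$$\|Q_{D_j|*}\epsilon\|^2=\sum_kz_{kj}^2,\qquad e_j'\epsilon=\frac1{\sqrt K}\sum_kz_{kj}+O(\delta)\Big(\sum_kz_{kj}^2\Big)^{1/2}+(Q_*e_j)'\epsilon,\tag{A4}$$

where $\|Q_*e_j\|\le2\delta$.

Finally, the variables $(v'\epsilon)^2$ with $\|v\|=1$ are uniformly integrable. Indeed, each error splits into a bounded centred part, whose unit linear forms have bounded fourth moments, and a centred part of arbitrarily small variance. By independence of the folds,

$$\|Q_{D|A}\epsilon\|^2=K|D\setminus A|+o_p(K)\quad\text{if }K\to\infty\text{ and }|D\setminus A|\text{ is fixed}.\tag{A5}$$

**Proof of Lemma 2.1:** Let $v_k$ be the fold-$k$ estimate minus the full-sample estimate under $D$, padded with zeros. Let $\bar v=\sum_kv_k/K$. The vector $U=N_DY$ has blocks $X_kv_k$. Put $\hat\epsilon=(I-H_D)Y$. The normal equations give $X_{k,D}'\hat\epsilon_k=X_{k,D}'X_kv_k$, and these vectors sum to zero over $k$.

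On fold $k$, the error of the averaged prediction is $\hat\epsilon_k-X_k(K\bar v-v_k)/(K-1)$. Expanding the squares yields

$$M_0(D)=\|\hat\epsilon\|^2+\frac{(2K-1)\|U\|^2+K^2\|X\bar v\|^2}{(K-1)^2}.$$

The fold-$k$ fit has squared error $\|\hat\epsilon\|^2+\|Xv_k\|^2$ on the whole sample and $\|\hat\epsilon_k\|^2-\|X_kv_k\|^2$ on its own fold. Therefore

$$M_1(D)=\|\hat\epsilon\|^2+\frac{\|U\|^2+\sum_k\|Xv_k\|^2}{K-1}.$$

Every $U\in\mathcal R(Q_D)$ determines $v_1,\dots,v_K$ linearly through $U_k=X_kv_k$. The two displays thus define a positive semidefinite form $T$ on $\mathcal R(Q_D)$ such that $T_A=N_ATN_A$ for all $A\subset D$. Since

$$T_D-T_A=(N_D-N_A)TN_D+N_AT(N_D-N_A)$$

and $N_D-N_A=Q_{D|A}-H_{D|A}$, the first rank bound follows.

For $U=N_DY$, we have

$$Y'(T_D-\tau N_D)Y=\frac{(1-\gamma)K^2}{(K-1)^2}\|X\bar v\|^2+\frac{\gamma}{K-1}\Big(\sum_k\|Xv_k\|^2-K\|U\|^2\Big).$$

By (L1), $\sum_k\|Xv_k\|^2\le2K\|U\|^2$, and the last bracket is at most $2\delta K\|U\|^2$ in absolute value. The vector $y=X\bar v$ is orthogonal to $U$, so (A1) gives

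$$\|y\|^2=\frac1K\sum_k\big(y'Xv_k-Ky_k'X_kv_k\big)\le\frac{\delta\|y\|}K\sum_k\|Xv_k\|\le\sqrt2\,\delta\|y\|\|U\|.$$

Hence $\|T_D-\tau N_D\|\le8\delta^2+4\delta\le8\delta$. When $\gamma=0$, the form depends only on $\bar v$ and so has rank at most $|D|$. ∎

**Proof of Theorem 2.2:** Put $E_D=T_D-\tau N_D$. By Lemma 2.1, $E|\epsilon'E_D\epsilon|\le8\delta Kp$, and this improves to $8\delta p$ when $\gamma=0$. For $D\supset D^*$,

$$M_\gamma(D)-M_\gamma(D^*)=\tau\|Q_{D|*}\epsilon\|^2-(1+\tau)\|H_{D|*}\epsilon\|^2+\epsilon'(E_D-E_*)\epsilon.\tag{A6}$$

Suppose $\gamma>0$ and $K\to\infty$. By (A5), this difference is $\gamma K|D\setminus D^*|+o_p(K)$. For $D\not\supset D^*$,

$$M_\gamma(D)\ge\|\epsilon\|^2+\Delta_D-O_p(1+\sqrt{\Delta_D}),$$

while $M_\gamma(D^*)=\|\epsilon\|^2+O_p(K)$. Since there are finitely many candidates, (L3) gives consistency.

For the converse, take $D=D_j$ in (A6). Suppose first that $K$ is constant along a subsequence. By (L2), (A3) and the Lindeberg theorem, $(z_{kj})_k$ converges to $N(0,I_K)$. By (A4),

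$$P\{M_\gamma(D_j)\ge M_\gamma(D^*)\}\to P(t_{K-1}^2\le\lambda)<1 .$$

If $\gamma=0$, then $\lambda\le3$. The $\chi_1^2$ distribution function is concave, so Jensen's inequality bounds this limit by $P(\chi_1^2\le3)$.

Suppose next that $\gamma=0$ and $K\to\infty$ along a subsequence. Then $K\tau\to2$, and $e_j'\epsilon$ is asymptotically standard normal by (L2). By (A5), the difference (A6) converges in law to $2-\chi_1^2$. Every subsequence has a further subsequence on which $K$ is constant or diverges, so both assertions follow. ∎

Four lemmas prepare for the remaining theorems. In all of them we assume (L1), (H1), $\gamma>0$ and $K\to\infty$. Put $\kappa=\gamma/(1+\gamma)$.

**Lemma A.1:** *There are a sequence $R_n\to\infty$ and a vector $\xi$ with independent centred coordinates such that the following hold uniformly in $k$ and $|B|\le2q$.*

*(a) $\max_B\|Q_B(\epsilon-\xi)\|^2=o_p(K)$.*

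*(b) If $y,z\in\mathcal R(Q_{k,B})$ and $\|y\|^2+\|z\|^2\le R_nq$, then*
$$\big|E\exp\{(y+\mathrm iz)'\xi_k\}\big|\le\exp\big\{\tfrac12\|y\|^2-\tfrac12\|z\|^2+o(1)(\|y\|^2+\|z\|^2)\big\}.$$

*(c) Fix $L$, and let $1\le u\le2q$. Let $\Pi$ project onto an $r$-dimensional subspace of $\mathcal R(Q_{k,B})$, $r\le u$. If $c\in\mathcal R(Q_{k,B})$ and $\|c\|^2\le Lu$, then*
$$\log E\exp\big\{c'\xi_k-\tfrac\gamma2\|\Pi\xi_k\|^2\big\}\le-\tfrac r2\log(1+\gamma)+\tfrac12\big(\|c\|^2-\kappa\|\Pi c\|^2\big)+o(u).$$

**Proof:** For normal errors, (a) and (b) hold with $\xi=\epsilon$ and any $R_n\to\infty$.

Otherwise, let $\ell_n(\theta)$ be the maximum in (H1). Since $w_i\le\theta+\ell_n(\theta)$, we have $\max_iw_i\to0$. Choose $\theta_n\to0$ so slowly that $\ell_n(\theta_n)/\theta_n\to0$ and $\max_iw_i/\theta_n\to0$. Let $\xi_i$ be $\epsilon_i1\{w_i\epsilon_i^2\le\theta_n\}$ minus its mean, and let $R_n=\theta_n^{-1/2}$. Then $w_i\xi_i^2\le4\theta_n$, $E\xi_i^2\le1$, and $E\xi_i^2\to1$ uniformly.

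By (A3), for all $B$ simultaneously,

$$\|Q_{k,B}(\epsilon_k-\xi_k)\|\le\sum_{i\in I_k}\sqrt{2w_i}\,|\epsilon_i-\xi_i| .$$

The second moment of the right side is at most $2\ell_n(\theta_n)+8\ell_n(\theta_n)^2/\theta_n$, which tends to zero. Summing over $k$ proves (a).

For (b), put $c_i=y_i+\mathrm iz_i$. By (A3), $|c_i|^2\le2R_nw_i\to0$ and $|c_i\xi_i|^2\le8\sqrt{\theta_n}\to0$. Thus $Ee^{c_i\xi_i}=1+c_i^2/2+o(|c_i|^2)$ uniformly. Taking moduli and multiplying proves (b).

For (c), put $y=(I+\gamma\Pi)^{-1}c=c-\kappa\Pi c$. The exponent equals

$$y'\xi_k+\tfrac\gamma2\|\Pi y\|^2-\tfrac\gamma2\|\Pi(\xi_k-y)\|^2 .$$

Let $G\sim N(0,\Pi)$ be independent of $\xi$. The identity $e^{-\gamma\|\Pi v\|^2/2}=Ee^{\mathrm i\sqrt\gamma G'v}$ gives

$$E\exp\big\{y'\xi_k-\tfrac\gamma2\|\Pi(\xi_k-y)\|^2\big\}\le E_G\big|E_\xi\exp\{(y+\mathrm i\sqrt\gamma G)'\xi_k\}\big| .$$

When $\|G\|^2\le R_nu/4$, part (b) applies for large $n$. The complementary event has probability at most $2^{r/2}e^{-R_nu/16}$. On it, we bound the modulus by $Ee^{y'\xi_k}$ and apply (b) with $z=0$. The right side is therefore at most

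$$e^{\|y\|^2/2+o(u)}\big[\{1+\gamma-o(1)\}^{-r/2}+2^{r/2}e^{-R_nu/16}\big]=e^{\|y\|^2/2+o(u)}(1+\gamma)^{-r/2}.$$

Since $\|y\|^2+\gamma\|\Pi y\|^2=\|c\|^2-\kappa\|\Pi c\|^2$, part (c) follows. ∎

**Lemma A.2:** *There is a vector $\tilde\xi$ with $\|Q_*(\epsilon-\tilde\xi)\|^2=o_p(K)$ such that*

$$P\big\{\|\Pi\tilde\xi\|>(1+o(1))(\sqrt d+\sqrt{2x})\big\}\le e^{-x+o(K)},$$

*uniformly over $x>0$, $d$, and non-random rank-$d$ projections $\Pi$ with range in $\mathcal R(Q_*)$.*

**Proof:** Put $V_k=\|Q_{k,*}\xi_k\|^2$ and $\tilde\xi_k=\xi_k1\{V_k\le R_nq/4\}$. We have $EV_k\le q$. For normal errors, $\operatorname{var}V_k=2s$. In the other case, (A3) gives

$$\operatorname{var}V_k\le2s+\sum_{i\in I_k}(Q_*)_{ii}^2E\xi_i^4\le2s+8\theta_ns .$$

So $\operatorname{var}V_k\le3q$ for large $n$. If $V_k>R_nq/4$ and $R_n\ge8$, then $V_k\le16(V_k-EV_k)^2/(R_nq)$. Hence $E\|Q_*(\xi-\tilde\xi)\|^2\le48K/R_n$. With Lemma A.1(a), this proves the first claim.

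Let $c\in\mathcal R(Q_{k,*})$. If $\|c\|^2\le R_nq$, then $Ee^{c'\tilde\xi_k}\le Ee^{c'\xi_k}+4/R_n$, and Lemma A.1(b) applies. If $\|c\|^2>R_nq$, then $c'\tilde\xi_k\le\|c\|^2/2$ surely. Multiplying over the folds, we find $\varsigma_n\to1$ such that

$$Ee^{c'\tilde\xi}\le\exp\{\varsigma_n\|c\|^2/2+o(K)\}\quad\text{for all }c\in\mathcal R(Q_*).$$

Average this over $c\sim N(0,\theta\Pi/\varsigma_n)$, with $0<\theta<1$. This gives

$$E\exp\{\theta\|\Pi\tilde\xi\|^2/(2\varsigma_n)\}\le e^{o(K)}(1-\theta)^{-d/2}.$$

Apart from the factor $e^{o(K)}$, the right side is the $\chi_d^2$ moment generating function. Its Chernoff bound at $d+2\sqrt{dx}+2x$ is at most $e^{-x}$ (Laurent and Massart 2000, Lemma 1 and its proof). The claim follows because $d+2\sqrt{dx}+2x\le(\sqrt d+\sqrt{2x})^2$. ∎

For a candidate $D\ne D^*$, we now write

$$A=D\cap D^*,\quad B=D\cup D^*,\quad r=|D\setminus D^*|,\quad t=|D^*\setminus D|,\quad u=r+t .$$

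Put $F_D=T_D-\gamma N_D$. By Lemma 2.1, $\max_D\|F_D\|\to0$ and $\|T_D\|\le7$.

**Lemma A.3:** *There are non-random projections $\Pi_D$, of rank at most $6Ku$ and with range in $\mathcal R(Q_*)$, such that, uniformly in $D$,*

$$|\epsilon'(F_D-F_*)\epsilon|+2|\epsilon'T_D\mu_D|\le o(1)\big\{\Delta_D+\|Q_{D|A}\epsilon\|^2+\|\Pi_D\epsilon\|^2\big\}.$$

**Proof:** By Lemma 2.1, $F_D-F_A$ has rank at most $3(K+1)r\le5Kr$ and range in $\mathcal R(Q_D)$. Likewise, $F_*-F_A$ has rank at most $5Kt$ and range in $\mathcal R(Q_*)$. Let $\mathcal V$ be spanned by $\mathcal R(F_D-F_A)$ and $T_D\mu_D$. Let $\Pi_D$ project onto $Q_A\mathcal V+\mathcal R(F_*-F_A)$.

The space $\mathcal V$ lies in the orthogonal sum of $\mathcal R(Q_{D|A})$ and $Q_A\mathcal V$. The projection of $\epsilon$ onto $\mathcal V$ therefore has squared norm at most $\|Q_{D|A}\epsilon\|^2+\|\Pi_D\epsilon\|^2$. Its projection onto $\mathcal R(F_*-F_A)$ has squared norm at most $\|\Pi_D\epsilon\|^2$. Both matrix differences have norm $o(1)$, and $\|T_D\mu_D\|=\|T_DQ_D\mu_D\|\le14\delta\sqrt{\Delta_D}$ by (A2). The bound follows. ∎

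Put

$$a=2\log\max(s,1),\qquad b=2\log p,\qquad g=K\log(1+\gamma).$$

At most $e^{(rb+ta)/2}$ candidates have given values of $r$ and $t$. Below, $o_p(uK)$ means $uK$ times an $o_p(1)$ variable that does not depend on $D$. The other order symbols are uniform in the same sense.

**Lemma A.4:** *If also $\log p=O(K)$, then, simultaneously for all candidates $D\ne D^*$,*

$$\|H_{*|A}\epsilon\|^2\le ta+o_p(uK),\quad\|Q_{*|A}\epsilon\|^2\le t(\sqrt K+\sqrt a)^2+o_p(uK),\quad\|\Pi_D\epsilon\|^2=O_p(uK),\tag{A7}$$

$$\|H_{B|*}\epsilon\|^2\le rb+o_p(uK),\tag{A8}$$

$$\gamma\|Q_{D|A}\epsilon\|^2\ge\|H_{B|A}\epsilon\|^2+\gamma\|H_{D|A}\epsilon\|^2+r(g-b)-ta-o_p(uK).\tag{A9}$$

**Proof:** Fix $\theta\in(0,1)$, which will be taken arbitrarily small.

The first two projections in (A7) depend only on $D^*\setminus D$ and vanish if $t=0$. Their ranks are $t$ and $tK$. Apply Lemma A.2 with $x=ta/2+\theta tK$. The total failure probability is at most $\sum_{t\ge1}e^{-\theta tK+o(K)}\to0$. For $\Pi_D$, use $x=(rb+ta)/2+uK$. Since $a\le b=O(K)$, this proves (A7).

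For (A8), let $r\ge1$, let $v$ be a unit vector in $\mathcal R(H_{B|*})$, and put $x^2=rb+\theta rK$. By (A1), each block of $xv$ has squared norm $O(q)$. Lemma A.1(b) and Markov's inequality give

$$P(v'\xi>x)\le\exp\{-x^2/2+o(rK)\}.$$

The unit sphere of $\mathcal R(H_{B|*})$ has a $\theta$-net with at most $(3/\theta)^r=e^{o(rK)}$ points. The maximum of $v'\xi$ over this net is at least $(1-\theta)\|H_{B|*}\xi\|$. Take a union bound over the net, the at most $p^r$ sets $B$, and $r\ge1$. With Lemma A.1(a), this proves (A8).

We turn to (A9). Since $H_{B|A}=H_{B|*}+H_{*|A}$, the preceding bounds give a constant $L$ such that, with probability tending to one, $\|H_{B|A}\xi\|^2\le LuK$ for all $D$. In the $u$-dimensional space $\mathcal R(H_{B|A})$, take a $\sqrt u$-net of the ball of radius $\sqrt{LuK}$. It can be chosen with at most $(1+2\sqrt{LK})^u=e^{o(uK)}$ points.

Put $\Lambda=I+\gamma H_{D|A}$. For a net point $y$, let $c=\Lambda y$ and

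$$\Psi_y=2c'\xi-y'\Lambda y-\gamma\|Q_{D|A}\xi\|^2 .$$

Since $c\in\mathcal R(H_{B|A})$, (A2) gives

$$\|Q_{D|A}c\|^2=\|Q_Dc\|^2-\|Q_Ac\|^2\ge\|H_{D|A}c\|^2-4\delta^2\|c\|^2 .$$

Moreover, $\|c\|^2-\kappa\|H_{D|A}c\|^2=c'\Lambda^{-1}c=y'\Lambda y$, and $\|c_k\|^2\le8Lu$ by (A1). Applying Lemma A.1(c) on each fold now gives $Ee^{\Psi_y/2}\le\exp\{-rg/2+o(uK)\}$. Hence

$$P\{\Psi_y>-r(g-b)+ta+\theta uK\}\le\exp\{-(rb+ta)/2-\theta uK/2+o(uK)\}.$$

For large $n$, the sum over net points and candidates is at most $\sum_{u\ge1}(u+1)e^{-\theta uK/4}\to0$.

If $y$ is the net point closest to $H_{B|A}\xi$, then $\|\Lambda\|\le2$ gives

$$\|H_{B|A}\xi\|^2+\gamma\|H_{D|A}\xi\|^2-\gamma\|Q_{D|A}\xi\|^2\le\Psi_y+2u .$$

This proves (A9) with $\xi$ in place of $\epsilon$. Its right side is $O_p(uK)$. By Lemma A.1(a), replacing $\xi$ by $\epsilon$ changes each unsquared norm by $o_p(\sqrt K)$. So (A9) also holds for $\epsilon$. ∎

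**Proof of Theorem 2.3:** Put $\zeta=\|H_{*|A}\epsilon\|$. Comparing both models with $B$ gives

$$Y'(H_*-H_D)Y=\|H_{B|D}Y\|^2-\|H_{B|A}\epsilon\|^2+\zeta^2 .$$

Since $T_D$ is positive semidefinite and $T_DH_D=0$, we have $Y'T_DY\ge\epsilon'T_D\epsilon+2\epsilon'T_D\mu_D$. Also $Y'T_*Y=\epsilon'T_*\epsilon$, and

$$\epsilon'(N_D-N_*)\epsilon\ge\|Q_{D|A}\epsilon\|^2-\|H_{D|A}\epsilon\|^2-\|Q_{*|A}\epsilon\|^2 .$$

Put $\nu=\gamma(\sqrt K+\sqrt a)^2$. Lemma A.3 and (A7) give

$$\begin{aligned}M_\gamma(D)-M_\gamma(D^*)\ge{}&\|H_{B|D}Y\|^2+\zeta^2-t\nu-o(\Delta_D)-o_p(uK)\\&+\{\gamma-o(1)\}\|Q_{D|A}\epsilon\|^2-\|H_{B|A}\epsilon\|^2-\gamma\|H_{D|A}\epsilon\|^2 .\end{aligned}$$

The right side of (A9) is $O_p(uK)$, so (A9) remains true with $\gamma-o(1)$ on its left. Writing $\Omega=\|H_{B|D}Y\|^2+r(g-b)$, we obtain

$$M_\gamma(D)-M_\gamma(D^*)\ge\Omega+\zeta^2-t(\nu+a)-o(\Delta_D)-o_p(uK).\tag{A10}$$

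By (H2), $(g-b)/K$ is bounded away from zero. If $t=0$, then $\Delta_D=0$ and $u=r$. The right side of (A10) is then positive for all such $D$, with probability tending to one.

Let $t\ge1$. The vector $\mu_D$ lies in $\mathcal R(H_{B|D})$, and $\mu_D=H_{B|*}\mu_D+H_{*|A}\mu_D$. The first summand has norm $\rho_D\sqrt{\Delta_D}$. Thus

$$\|H_{B|D}Y\|\ge\frac{\mu_D'Y}{\sqrt{\Delta_D}}\ge\sqrt{\Delta_D}-\rho_D\|H_{B|*}\epsilon\|-\zeta .$$

By the Cauchy–Schwarz inequality, $\|H_{B|D}Y\|+\rho_D\sqrt{rb}\le\sqrt{f_D\Omega}$. Put $\zeta_0=\min(\zeta,\sqrt{ta})$. Using (A7), (A8) and $f_D\ge1$, we get

$$\sqrt{\Delta_D/f_D}\le\sqrt\Omega+\zeta_0+o_p(\sqrt{uK}).\tag{A11}$$

Condition (H3) says that $\Delta_D/f_D\ge(1+\eta)t(\sqrt\nu+\sqrt a)^2$. We also have $\nu\ge\gamma K\ge g\ge b\ge a$. It follows that $\zeta_0\le\frac12\sqrt{\Delta_D/f_D}$ and $tK=O(\Delta_D/f_D)$. In addition, $rK=O(\Omega)$ and $f_D$ is bounded. So (A11) gives a constant $C$ such that $\Delta_D+uK\le C\Omega$ for all these $D$, with probability tending to one. The remainders in (A10) and (A11) are therefore $o_p(\Omega)$ and $o_p(\sqrt\Omega)$.

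Let $\omega=\sqrt{ta}-\zeta_0\ge0$. By (A11) and (H3),

$$\frac{\{1+o_p(1)\}\Omega}{1+\eta}\ge(\sqrt{t\nu}+\omega)^2\ge t\nu+2\omega\sqrt{ta}\ge t(\nu+a)-\zeta_0^2 .$$

Since $\zeta\ge\zeta_0$, substitution in (A10) gives

$$M_\gamma(D)-M_\gamma(D^*)\ge\Big\{\frac\eta{1+\eta}-o_p(1)\Big\}\Omega .$$

With probability tending to one, this is positive for all $D$ with $t\ge1$. ∎

**Proof of Theorem 2.4:** (a) Put $c_0=\log(1+\gamma)/(2-\eta)$. By discarding variables from $J$, we may assume $|J|=\lceil e^{c_0K}\rceil$. Lemma A.2 and a union bound give

$$\max_{j\in J}\|\Pi_{D_j}\epsilon\|^2=O_p(K),\qquad\max_{j\in J}|(Q_*e_j)'\epsilon|=o_p(\sqrt K).$$

By (3), (A4) and Lemma A.3, uniformly over $j\in J$,

$$M_\gamma(D_j)-M_\gamma(D^*)=\gamma\sum_kz_{kj}^2-\frac{1+\gamma}K\Big(\sum_kz_{kj}\Big)^2+o_p(1)\Big(K+\sum_kz_{kj}^2\Big).\tag{A12}$$

We construct an index for which this is negative by revealing the folds a few at a time.

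Since $1-\kappa=1/(1+\gamma)$, we can choose $\alpha\in(\sqrt\kappa,1)$ with $-\frac12\log(1-\alpha^2)<c_0$. Let $\pi_\ell$ be the standard normal measure of

$$S=\Big\{z\in\mathbb R^\ell:\ \sum_kz_k>\alpha\ell,\ \|z\|^2<\ell\Big\}.$$

For standard normal $Z$, the Cramér rate function of $(Z,Z^2)$ at $(x,y)$ is $\{y-1-\log(y-x^2)\}/2$. Cramér's lower bound gives $\liminf_\ell\ell^{-1}\log\pi_\ell\ge\frac12\log(1-\alpha^2)$. Fix $\ell$ such that $-\ell^{-1}\log(\pi_\ell/2)<c_0$.

Arrange the folds in $\lfloor K/\ell\rfloor$ groups of $\ell$, leaving fewer than $\ell$ over. Let $Z_{mj}\in\mathbb R^\ell$ collect the $z_{kj}$ in group $m$. For distinct $j,l\in J$, (A1) gives $h_{kj}'h_{kl}=e_j'e_l+O(\delta)\to0$. Either the errors are normal, or the coordinates of the $h_{kj}$ tend uniformly to zero by (A3). In both cases, $(Z_{mj},Z_{ml})$ converges to $N(0,I_{2\ell})$, uniformly in $m$ and $j\ne l$.

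Set $J_0=J$, $n_0=|J|$ and $n_m=\lceil\pi_\ell n_{m-1}/2\rceil$. By the choice of $\ell$,

$$\min_{m\le K/\ell}n_m\ge e^{c_0K}(\pi_\ell/2)^{K/\ell}\to\infty .$$

Call group $m$ good if $Z_{mj}\in S$ for at least $n_m$ indices in $J_{m-1}$. In that case, let $J_m$ consist of the first $n_m$ such indices. Otherwise call the group bad, and keep the $n_m$ indices with the smallest $\|Z_{mj}\|$.

The set $J_{m-1}$ is independent of group $m$. Conditionally on it, the proportion of its indices with $Z_{mj}\in S$ has mean $\pi_\ell+o(1)$ and variance $o(1)$. Each group is therefore bad with probability $o(1)$, uniformly in $m$.

In a bad group, every retained index satisfies $\|Z_{mj}\|^2\le2W_m$, where $W_m$ is the average of $\|Z_{mj}\|^2$ over $J_{m-1}$. This holds because $n_m\le\lceil n_{m-1}/2\rceil$. The $W_m$ are uniformly integrable, being averages of uniformly integrable variables over independently chosen index sets. Thus $E[W_m1\{m\text{ is bad}\}]\to0$ uniformly.

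Let $\hat\jmath$ be the first index in the final set. There are $o_p(K)$ bad groups, and they contribute $o_p(K)$ to $\sum_kz_{k\hat\jmath}^2$. By the Cauchy–Schwarz inequality, they also contribute $o_p(K)$ to $\sum_kz_{k\hat\jmath}$. The left-over folds are independent of $\hat\jmath$ and contribute $O_p(1)$. Hence

$$\sum_kz_{k\hat\jmath}^2\le K+o_p(K),\qquad\sum_kz_{k\hat\jmath}\ge\alpha K-o_p(K).$$

At $j=\hat\jmath$, (A12) is at most $(1+\gamma)(\kappa-\alpha^2)K+o_p(K)$. This is negative with probability tending to one.

(b) Take $D=D^*\setminus\{j\}$. By (3) and (A2),

$$\begin{aligned}M_\gamma(D)-M_\gamma(D^*)={}&\{1+O(\delta^2)\}\Delta_D+O_p(\sqrt{\Delta_D})+(1+\gamma)\|H_{*|D}\epsilon\|^2\\&-\gamma\|Q_{*|D}\epsilon\|^2+\epsilon'(F_D-F_*)\epsilon .\end{aligned}$$

The last matrix has norm $o(1)$ and rank at most $5K$, so its term is $o_p(K)$. Also $\|H_{*|D}\epsilon\|^2=O_p(1)$. By (A5), the difference is at most $-\eta\gamma K+o_p(K)$. ∎

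**Proof of Corollary 2.5:** We have $\Delta_D\ge c_1n\beta_{\min}^2|D^*\setminus D|$. Above the threshold, (H2) and (H3) therefore hold for small $\eta$ and large $n$, and Theorem 2.3 applies.

Below the threshold, put $C=c_2/c_1$. The Gram matrix of any $q$ or fewer of the $e_j$ is a normalised Schur complement and has norm at most $C$. Let $\theta\to0$ so slowly that $C^2/\theta^2+2\le\min(q,\log p)$. For each $j$, at most $C^2/\theta^2$ other indices satisfy $|e_j'e_l|>\theta$. Otherwise, one of these Gram matrices would have a row of norm greater than $C$.

Greedy selection now gives a set $J$ with $|J|\ge p/(2\log p)$ and $\max_{j\ne l\in J}|e_j'e_l|\le\theta$. Since $\log|J|\sim\log p$, Theorem 2.4(a) applies. ∎
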